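\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Nonconvergence of zero-order collapsed variational Bayes\\ for latent Dirichlet allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper settles the question of whether zero-order collapsed variational Bayes (CVB0), a standard algorithm for latent Dirichlet allocation (LDA), always converges. For every number of topics $K\ge2$ and all Dirichlet parameters $\alpha,\eta>0$, we construct a corpus over five words on which CVB0 fails to converge from almost every initialization. The failure occurs for every order of the updates, and persists under any constant damping and under decreasing step sizes with infinite sum. On these corpora the only fixed point is the uninformative one, at which all topics coincide, and it is unstable. With two topics, the same behavior occurs on three documents of three tokens each. The proof excludes distant fixed points by a convexity inequality. It excludes nearby ones by showing that the update has a nonzero rotational component at third order.
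\end{abstract}

\noindent{\small\textbf{Keywords:} Latent Dirichlet allocation (LDA), collapsed variational Bayes, CVB0, fixed-point algorithms, nonconvergence.}

\section{Introduction}

Consider a corpus of $N$ tokens over a vocabulary of $V$ words, in which token $i$ belongs to document $d_i$ and is an occurrence of word $w_i$. LDA \citep{blei03} attributes each token to one of $K$ topics. It places symmetric Dirichlet priors, with parameters $\alpha$ and $\eta$, on the topic proportions of the documents and on the word distributions of the topics. Collapsed variational inference \citep{teh07} integrates these distributions out and describes token $i$ by a probability vector $\gamma_i$ over the topics. The CVB0 algorithm of \citet{asu09} visits the tokens in turn and replaces $\gamma_i$ by the probability vector
\begin{equation}\label{eq:cvb0}
F_{ik}(\gamma)\ \propto\ \frac{a_{ik}\,b_{ik}}{c_{ik}},
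\end{equation}
where
\[
a_{ik}=\alpha+\!\!\sum_{j\ne i,\ d_j=d_i}\!\!\gamma_{jk},\qquad
b_{ik}=\eta+\!\!\sum_{j\ne i,\ w_j=w_i}\!\!\gamma_{jk},\qquad
c_{ik}=V\eta+\sum_{j\ne i}\gamma_{jk}.
\]
The update needs only arithmetic operations and predicts well. It is a standard point of comparison for topic model inference \citep{asu09,fou13,pap17}, and it has been carried over to relational models \citep{ish14} and to binary matrix factorization \citep{lum20}.

The exact collapsed update is coordinate ascent on a lower bound of the evidence. Eq.~\eqref{eq:cvb0} is obtained from it by moving expectations inside logarithms, after which the ascent argument no longer applies. \citet{sato12} interpret CVB0 through local $\alpha$-divergence projections, which do not give a convergence guarantee. \citet{fou13} prove convergence of a stochastic variant. That variant does not remove the current token from the counts, and is an online EM algorithm for maximum a posteriori estimation. \citet{ish14,ish17} point out that the convergence of the practical collapsed algorithms is unresolved. They propose to average the iterates, and they identify the limit of the average under the assumption that the original iterates converge. To our knowledge, neither a convergence proof nor a counterexample has been given for~\eqref{eq:cvb0}.

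We show that the answer is negative, whatever the hyperparameters. For every $K\ge2$ and $\alpha,\eta>0$ there is a corpus on which CVB0 converges only from a set of initializations of measure zero (Theorem~\ref{th:main}). The usual cures for an oscillating fixed-point iteration, damping and reordering, have no effect on this conclusion, because the equation $F(\gamma)=\gamma$ has no stable solution to converge to.

Section~\ref{sec:prelim} specifies the algorithm and linearizes it. Section~\ref{sec:crit} reduces nonconvergence to a property of the fixed points. Section~\ref{sec:nine} displays the mechanism on a corpus of nine tokens, and Section~\ref{sec:five} treats arbitrary $K$, $\alpha$ and $\eta$. Section~\ref{sec:var} considers variants of the algorithm, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definition of the algorithm}

The state $\gamma$ lies in a product of $N$ simplices, equipped with Lebesgue measure. The map $F$ is analytic on a neighborhood of this compact set and takes values in its interior. The component $F_i$ does not depend on $\gamma_i$. The \emph{uniform point} $\gamma_{ik}=1/K$ is always a fixed point.

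\paragraph{Schedules} Sweep $t$ transforms $\gamma^{(t)}$ into $\gamma^{(t+1)}$. It visits each token once, in an order that may depend on $t$, and performs
\[
\gamma_i\leftarrow(1-\rho_t)\gamma_i+\rho_tF_i(\gamma).
\]
A \emph{schedule} is a sequence of orders and step sizes such that either $\rho_t=1$ for all $t$ (plain CVB0), or $\rho_t\in(0,1)$ for all $t$ and $\sum_t\rho_t=\infty$ (damped CVB0).

\begin{definition}[Failure]
For given $K,\alpha,\eta$, CVB0 \emph{fails} on a corpus if
\begin{itemize}
\item the uniform point is the only fixed point of $F$;
\item there is $c_0>0$ such that, for every schedule and almost every $\gamma^{(0)}$, the sequence $\gamma^{(t)}$ does not converge and $\limsup_t\|\gamma^{(t+1)}-\gamma^{(t)}\|/\rho_t\ge c_0$.
\end{itemize}
\end{definition}

By Fubini's theorem, failure also implies almost sure nonconvergence when the tokens are reshuffled at random, independently of an initialization that has a density.

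\subsection{Linearization at the uniform point}

We use the coordinates $x_i=K\gamma_i-\one$, and keep the name $F$ for the update in these coordinates. Each $x_i\in\mathbb R^K$ has zero sum, and the uniform point is $x=0$. Products, quotients and powers of vectors are entrywise, and a dot denotes the scalar product.

All our corpora are \emph{regular}: $V\ge2$, every document has $n$ tokens, and every word has $n'=N/V$ occurrences. The sums over $k$ of $a_{ik}$, $b_{ik}$ and $c_{ik}$ are then the constants
\[
A=n-1+K\alpha,\qquad B=n'-1+K\eta,\qquad C=N-1+KV\eta .
\]
Let $\bD$ and $\bW$ be the $N\times N$ matrices with entries $1\{d_i=d_j\}$ and $1\{w_i=w_j\}$, acting on the token index. Eq.~\eqref{eq:cvb0} reads
\begin{equation}\label{eq:x}
\one+F_i(x)\ \propto\ \frac{\big(\one+[(\bD-\bI)x]_i/A\big)\big(\one+[(\bW-\bI)x]_i/B\big)}{\one+[(\one\one^T-\bI)x]_i/C}.
\end{equation}
Hence $F(x)-x=\bH x+O(\|x\|^2)$, where
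\[
\bH=\frac{\bD}{A}+\frac{\bW}{B}-\frac{\one\one^T}{C}-\kappa\bI,\qquad \kappa=1+\frac1A+\frac1B-\frac1C .
\]
The matrix $\bH$ is symmetric, with diagonal entries $-1$. If $C>\max(A,B)$, none of its entries vanishes. Its signature can be read from the document-by-word count matrix $\bN$.

\begin{lemma}\label{lem:spec}
For a regular corpus, the number of positive (respectively zero) eigenvalues of $\bH$ is the number of eigenvalues of $\bN^T\bN$ on $\one^\perp$ that are larger than (respectively equal to) $(\kappa A-n)(\kappa B-n')$.
\end{lemma}

\begin{proof}
The constant vector is an eigenvector of $\bH$, with eigenvalue
\[
\frac{n-1}{A}-1+\frac{n'-1}{B}-\frac{N-1}{C}.
\]
This is negative, because $n-1<A$ and $(N-1)/C=(n'-1/V)/(n'-1/V+K\eta)\ge(n'-1)/B$.

We now restrict to vectors with zero sum. Let $\mathbf E$ be the token-by-word incidence matrix, so that $\bW=\mathbf E\mathbf E^T$, $\mathbf E^T\mathbf E=n'\bI$ and $\mathbf E^T\bD\mathbf E=\bN^T\bN$. Since $\kappa A-n=K\alpha+A/B-A/C>0$, the matrix $\mathbf G=\kappa\bI-\bD/A$ is positive definite, with inverse $(\bI+\bD/(\kappa A-n))/\kappa$. The two Schur complements of
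$\left(\begin{smallmatrix}-\mathbf G&\mathbf E\\ \mathbf E^T&-B\bI\end{smallmatrix}\right)$
are $\bH$ and
\[
\mathbf E^T\mathbf G^{-1}\mathbf E-B\bI=\frac{\bN^T\bN-(\kappa A-n)(\kappa B-n')\bI}{\kappa(\kappa A-n)}.
\]
Both diagonal blocks are negative definite, so the two complements have the same numbers of positive and of zero eigenvalues.
\end{proof}

\section{A criterion for nonconvergence}\label{sec:crit}

This section contains all the dynamical arguments that we need. The two following sections deal only with the equation $F(x)=x$.

\begin{theorem}\label{th:crit}
Consider a regular corpus with $C>\max(A,B)$. Assume that
\begin{itemize}
\item[(i)] the uniform point is the only fixed point;
\item[(ii)] $\bH$ is invertible and has a positive eigenvalue.
\end{itemize}
Then CVB0 fails on this corpus.
\end{theorem}

\begin{proof}
Let $q(x)=\sum_{i,j}H_{ij}\,x_i\cdot x_j$.

\smallskip\noindent\emph{Linearized sweep.} The linearized update of token $i$ adds $\rho r_i$ to $x_i$, where $r_i$ is the current value of $[\bH x]_i$. Since $H_{ii}=-1$, it increases $q$ by $\rho(2-\rho)\|r_i\|^2\ge\rho\|r_i\|^2$. If $x$ is the state at the start of the sweep, then $[\bH x]_i=r_i-\rho\sum_jH_{ij}r_j$, the sum being over the tokens visited before $i$. Thus $\|\bH x\|\le(1+\|\bH\|_F)\|r\|$. As $\bH$ is invertible, the linearized sweep $\Lambda$ satisfies
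\[
q(\Lambda x)\ge q(x)+2c_1\rho\|x\|^2,
\]
with $c_1>0$ independent of $\rho$ and of the order.

\smallskip\noindent\emph{Trajectories that stay near zero.} The true sweep $\Phi$ is a composition of $N$ maps, each equal to the identity plus $\rho$ times a smooth map that vanishes at $0$. Its differential is therefore $\Lambda+O(\rho\|x\|)$, uniformly in $\rho$ and in the order. On a small enough set $\mathcal B=\{\max_i\|x_i\|\le r_0\}$ we obtain
\begin{equation}\label{eq:cone}
q(\Phi(x)-\Phi(x'))\ge q(x-x')+c_1\rho\|x-x'\|^2 .
\end{equation}
Fix a schedule. Let $\mathcal W_t$ be the closed set of values of $x^{(t)}$ for which $x^{(s)}\in\mathcal B$ for all $s\ge t$. Suppose that $x,x'\in\mathcal W_t$ satisfy $q(x-x')=q_0>0$. By~\eqref{eq:cone}, the value of $q$ on the difference of the two trajectories increases by at least $c_1\rho_sq_0/\|\bH\|$ at sweep $s$. It tends to infinity, which is impossible in $\mathcal B$. By (ii) there is a direction $v$ with $q(v)>0$, and every line parallel to $v$ meets $\mathcal W_t$ at most once. Hence $\mathcal W_t$ is a null set.

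\smallskip\noindent\emph{Preimages.} If an analytic map on a connected open set has a Jacobian determinant that is not identically zero, it is a local diffeomorphism outside a null set. Preimages of null sets under such a map are null. This applies to each damped update, whose determinant is $(1-\rho)^{K-1}$.

For plain CVB0, describe the state just before the update of token $i$ by $x_{-i}=(x_l)_{l\ne i}$, which determines the future. Let $j$ be the next token. The transition $x_{-i}\mapsto x_{-j}$ is the identity if $j=i$. Otherwise it replaces the coordinate $x_j$ by $F_i(x)$, and its determinant at $0$ is $\pm H_{ij}^{K-1}\ne0$. Moreover, $\mathcal W_t$ is the product of a ball, in the coordinate updated first at sweep $t$, and of a set in the remaining coordinates, which must then be null.

In both cases, almost every trajectory avoids all the sets $\mathcal W_t$. It therefore lies outside $\mathcal B$ for infinitely many $t$.

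\smallskip\noindent\emph{Conclusion.} The intermediate states of sweep $t$ are within distance $\|x^{(t+1)}-x^{(t)}\|$ of $x^{(t)}$, and $F$ is Lipschitz. Thus
\begin{equation}\label{eq:incr}
\frac{x^{(t+1)}-x^{(t)}}{\rho_t}=F(x^{(t)})-x^{(t)}+O(\|x^{(t+1)}-x^{(t)}\|).
\end{equation}
By (i) and compactness, $\|F(x)-x\|$ is bounded away from zero outside $\mathcal B$. Since $\rho_t\le1$, this gives the required bound on the upper limit. If $x^{(t)}$ converged, the left side of~\eqref{eq:incr} would converge too, and its limit would be zero because $\sum_t\rho_t=\infty$. This contradicts that bound.
\end{proof}

\paragraph{Connections with other works} The factor $\rho(2-\rho)$ comes from the classical analysis of relaxation methods \citep{ost54}, and the use of an indefinite form to prove instability goes back to \citet{che61}. Pulling back a local null set is the method used by \citet{lee19} to show that first-order algorithms avoid saddle points. The direct argument above accommodates varying orders and undamped updates, which are not invertible.

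\section{A corpus of nine tokens}\label{sec:nine}

Conditions (i) and (ii) would be incompatible for a gradient system, whose objective would have a maximizer away from the unstable point. The symmetry of $\bH$ says that CVB0 behaves like a gradient system to first order at the uniform point. The next example shows that this ceases to hold at third order.

\begin{theorem}\label{th:nine}
Let $K=2$, $\eta=1$ and $\alpha_0=(7\sqrt{23}-26)/33\approx0.229$. There is $\alpha_1<\alpha_0$ such that, for all $\alpha\in(\alpha_1,\alpha_0)$, CVB0 fails on the corpus
\[
\{\mathtt{a\,a\,b}\},\qquad\{\mathtt{b\,b\,c}\},\qquad\{\mathtt{c\,c\,a}\}.
\]
\end{theorem}

\begin{proof}
Here $n=n'=V=3$, $A=2+2\alpha$, $B=4$ and $C=14$. On $\one^\perp$ we have $\bN^T\bN=3\bI$, while
\[
(\kappa A-3)(\kappa B-3)=\frac{99A}{49}+\frac97-\frac8A
\]
increases with $\alpha$ and equals $3$ at $\alpha_0$. By Lemma~\ref{lem:spec}, condition (ii) holds for $\alpha<\alpha_0$. At $\alpha_0$, the matrix $\bH$ is negative semidefinite with a kernel of dimension two. It remains to prove (i) for $\alpha$ near $\alpha_0$.

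\smallskip\noindent\emph{Distant fixed points.} Write $x_i=(\xi_i,-\xi_i)$. Take the logarithm of the ratio of the two components of~\eqref{eq:x} and expand $\artanh$ in series. A fixed point satisfies
\begin{equation}\label{eq:series}
\bH\xi+\sum_{l=3,5,\dots}\frac1l\left[\Big(\frac{(\bD-\bI)\xi}{A}\Big)^l+\Big(\frac{(\bW-\bI)\xi}{B}\Big)^l-\Big(\frac{(\one\one^T-\bI)\xi}{C}\Big)^l-\xi^l\right]=0 .
\end{equation}
The three matrices in the numerators are symmetric and nonnegative, with row sums $2$, $2$ and $8$. By H\"older's inequality, the scalar product of the $l$th bracket with $\xi$ is at most
\[
\big[(2/A)^l+(1/2)^l+(4/7)^l-1\big]\sum_i\xi_i^{l+1}.
\]
At $\alpha_0$ we have $2/A<5/6$, so the coefficient is negative for all $l\ge3$. Since $\xi\cdot\bH\xi\le0$, it follows that $\xi=0$. By compactness, all fixed points tend to $0$ as $\alpha\to\alpha_0$.

\smallskip\noindent\emph{Nearby fixed points.} Number the words and the documents modulo $3$, so that document $d$ contains the words $d,d,d+1$. Let $\omega=e^{2\pi\ii/3}$, $e_i=\omega^{d_i}$ and $e_i'=\omega^{w_i}e^{-\ii\pi/6}$. Then
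\[
\bD e=3e,\qquad\bD e'=\sqrt3\,e,\qquad\bW e=\sqrt3\,e',\qquad\bW e'=3e' .
\]
Thus $\bH$ acts on the span of $e$ and $e'$ by a real matrix with positive off-diagonal entries. Its leading eigenvector $v=\mu e+\mu'e'$ has $\mu,\mu'>0$ and depends continuously on $\alpha$. At $\alpha_0$ its eigenvalue is zero, so that $\bD v/A=\kappa\mu e$ and $\bW v/B=\kappa\mu'e'$.

For $\alpha$ near $\alpha_0$, the matrix $\bH$ is uniformly invertible on the orthogonal complement of the eigenspace $\{\re(zv):z\in\mathbb C\}$. By~\eqref{eq:series}, a small fixed point with projection $\re(zv)$ on this eigenspace equals $\re(zv)+O(|z|^3)$. The cyclic symmetry of the corpus multiplies $v$ by $\omega$, so $\sum_iv_i^2=0$. The eigenvector $\xi'=\re(\ii zv)$ is therefore orthogonal to $\xi$, and $\xi'\cdot\bH\xi=0$.

For any vector $g$ that the symmetry multiplies by $\omega$, only the terms in $|z|^4$ survive in the sum
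\[
\sum_i\re(\ii zv_i)\,[\re(zg_i)]^3=-\frac38|z|^4\sum_i|g_i|^2\im(v_i\bar g_i).
\]
The last two cubic terms of~\eqref{eq:series} correspond to real multiples of $v$ and contribute zero. Write $e_i'=e_i\exp(\ii\phi_i)$. In each document the angles $\phi_i$ are $-\pi/6,-\pi/6,\pi/2$, so $\sum_i\sin\phi_i=0$ and $\sum_i\sin2\phi_i=-3\sqrt3$. At $\alpha_0$, the first cubic term has $g=\kappa\mu e-v/A$, for which
\[
\im(v_i\bar g_i)=\kappa\mu\mu'\sin\phi_i,\qquad |g_i|^2=\text{constant}-\frac{2\mu\mu'}{A}\Big(\kappa-\frac1A\Big)\cos\phi_i .
\]
For the second term, replace $A$ by $B$ and $\phi_i$ by $-\phi_i$. The scalar product of~\eqref{eq:series} with $\xi'$ thus gives $T(\alpha)|z|^4+O(|z|^6)=0$, uniformly for $\alpha$ near $\alpha_0$, where $T$ is continuous and
\[
T(\alpha_0)=-\frac{3\sqrt3}{8}\,\kappa\mu^2\mu'^2\Big(\frac1A-\frac1B\Big)\Big(1-\frac1C\Big)\ne0 .
\]
Hence $z=0$ and $\xi=0$, and Theorem~\ref{th:crit} applies.
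\end{proof}

The coefficient $T$ measures the component of the update that rotates $z$ around the origin. The linear part of the update is radial and cannot balance it.

\section{Corpora for arbitrary $K$, $\alpha$ and $\eta$}\label{sec:five}

Theorem~\ref{th:nine} tunes $\alpha$ to the corpus, and it relies on the absence of quadratic terms when $K=2$. We now fix $K\ge2$ and $\alpha,\eta>0$, and tune the corpus instead.

\subsection{Construction}

Let $\beta=K\alpha$ and fix a positive integer $h$ with $h^2\ge\beta$. The vocabulary is $\mathbb Z/5\mathbb Z$. There are $M$ documents, all of length $n=5\ell$ with $\ell\ge2h$:
\begin{itemize}
\item $(1-\lambda)M$ documents contain each word $\ell$ times;
\item for each word $v$, $\lambda M/5$ documents contain $\ell+h$ copies of $v$, $\ell-h$ copies of $v+2$, and $\ell$ copies of each other word.
\end{itemize}
This corpus is regular and invariant under the shift $w\mapsto w+1$. We write $\E$ for the average over documents. In this section $\sum_i$ ranges over the tokens of one document.

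Let $\omega=e^{2\pi\ii/5}$, $P_j=\sum_i\omega^{jw_i}$ and $s_j=\E|P_j|^2$. For $j\not\equiv0$, we have $P_j=0$ in a document of the first kind and $P_j=h\omega^{jv}(1-\omega^{2j})$ in a document of the second kind. Consequently
\begin{equation}\label{eq:moments}
s_{\pm1}=\lambda h^2\,\frac{5+\sqrt5}{2},\qquad s_{\pm2}=\lambda h^2\,\frac{5-\sqrt5}{2},\qquad \E[P_2\bar P_1^2]=\ii\chi,
\end{equation}
where $\chi=8\lambda h^3\sin(4\pi/5)\sin^2(2\pi/5)>0$. Finally, set
\[
\eps=\frac1{n+\beta}=\frac1{A+1},\qquad p=\frac{1-\eps}{\beta},
\]
and define the critical proportion $\lambda_*$ by
\begin{equation}\label{eq:crit}
s_1=\frac{n\beta}{A},\qquad\text{that is,}\qquad ps_1=n\eps .
\end{equation}
Since $n/A\le2$ and $h^2\ge\beta$, we have $\lambda_*\in(0,1)$.

\subsection{Fixed points with many documents}

The following equations describe the fixed points when $M\to\infty$ with $n$ fixed.

\begin{definition}[Limit solution]
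A \emph{limit solution} consists of vectors $f_w\in\mathbb R_+^K$ with $\frac15\sum_wf_w=\one$, and of a random document with probability vectors $\gamma_1,\dots,\gamma_n$ attached to its tokens. The words of the document follow the above proportions with $\lambda=\lambda_*$. With
\[
\theta_i=\frac1A\Big(\alpha\one+\sum_{j\ne i}\gamma_j\Big),\qquad Z_i=\theta_i\cdot f_{w_i},\qquad\pi=\frac1n\E\sum_i\gamma_i,
\]
we require that $Z_i>0$ and
\begin{gather}
\gamma_i=\theta_if_{w_i}/Z_i\quad\text{almost surely},\label{eq:L1}\\
\frac5n\,\E\sum_{i:\,w_i=w}\gamma_i=\pi f_w,\qquad\frac5n\,\E\sum_{i:\,w_i=w}\frac{\theta_i}{Z_i}\le\pi\qquad\text{for all }w.\label{eq:L2}
\end{gather}
\end{definition}

Documents with the same words may carry different vectors $\gamma_i$, and $f_w$ may have zero entries.

\begin{lemma}\label{lem:limit}
Fix $n$, and suppose that every limit solution has $f_w=\one$ for all $w$. Then, along any sequence of fixed points of corpora with $M\to\infty$ and $\lambda\to\lambda_*$, the maximum of $\|x_i\|$ over the corpus tends to $0$.
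\end{lemma}

\begin{proof}
Here $\asymp$ means equality up to positive factors bounded above and below independently of $M$. For a token $i$ of word $w$, let $b^+_{wk}=b_{ik}+\gamma_{ik}$ and $c^+_k=c_{ik}+\gamma_{ik}$ be the full counts. Put $f_{wk}=5b^+_{wk}/c^+_k$. Then $\frac15\sum_wf_w=\one$ and
\[
1=\frac{5\sum_kb^+_{wk}}{\sum_kc^+_k}\le\sum_kf_{wk}\le5K .
\]
Since $a_{ik}\asymp1$, $b_{ik}\asymp b^+_{wk}$ and $c_{ik}\asymp c^+_k$, a fixed point has $\gamma_{ik}\asymp f_{wk}$. Summing over the corpus gives $c^+_k\asymp M$, and hence $b^+_{wk}\asymp Mf_{wk}$. So $\gamma_{ik}/b^+_{wk}$ and $\gamma_{ik}/c^+_k$ are $O(1/M)$, and
\begin{equation}\label{eq:approx}
\gamma_{ik}=(1+O(1/M))\,\theta_{ik}f_{wk}/Z_i,\qquad Z_i\ge\alpha/A .
\end{equation}
The mean of $\gamma_{ik}$ over the tokens of word $w$ is exactly $f_{wk}c^+_k/N-\eta/n'$. By~\eqref{eq:approx}, the mean of $\theta_{ik}/Z_i$ over these tokens is at most $(1+O(1/M))c^+_k/N$.

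Every subsequence has a further subsequence along which $f$ and the empirical law of the documents, with their vectors $\gamma_i$, converge. Along it $c^+_k/N\to\pi_k$, and the preceding relations show that the limit is a limit solution. Hence $f_w\to\one$. Now~\eqref{eq:approx} gives $\gamma_i=\theta_i+o(1)$ uniformly, so that $\max_i\|x_i\|\le\frac{n-1}{A}\max_i\|x_i\|+o(1)$. The result follows because $n-1<A$.
\end{proof}

\subsection{Exclusion of distant fixed points}

\begin{lemma}\label{lem:far}
If $n$ is large enough, every limit solution has $f_w=\one$ for all $w$.
\end{lemma}

\begin{proof}
In this proof, the constants in $O(\cdot)$ and the positive constant $c_2$, which may change from line to line, depend only on $K,\alpha,h$. Let
\[
\delta_w=f_w-\one,\qquad r=\max_{w,k}|\delta_{wk}|\le4,\qquad\Gamma=\frac15\sum_w\delta_w\delta_w^T .
\]
We have $\sum_w\delta_w=0$. Summing the equality in~\eqref{eq:L2} over the topics gives $\pi\cdot\delta_w=0$. Within a document, write $\delta_i=\delta_{w_i}$ and $f_i=f_{w_i}$, and define
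\[
e=\sum_i\delta_i,\qquad\vartheta=\eps\Big(\alpha\one+\sum_i\gamma_i\Big),\qquad\vartheta^\circ=\E\vartheta=\eps(\alpha\one+n\pi),\qquad\Delta=\vartheta-\vartheta^\circ .
\]
The vector $\vartheta=(1-\eps)\theta_i+\eps\gamma_i$ is a probability vector. The vector $e$ is either $0$ or $h(\delta_v-\delta_{v+2})$, so $\E e=0$ and $e=O(r)$. Similarly, $\sum_i\delta_i\delta_i^T=n\Gamma+O(r^2)$.

\smallskip\noindent\emph{Step 1: two exact relations.} Summing the inequality in~\eqref{eq:L2} over words and topics gives $\frac1n\E\sum_i1/Z_i\le1$. The convex function $1/Z$ exceeds its tangent $2-Z$ by $(Z-1)^2/Z$. Hence
\[
\frac1n\E\sum_i\frac{(Z_i-1)^2}{Z_i}\le\frac1n\E\sum_iZ_i-1 .
\]
From $A\theta_i=\vartheta/\eps-\gamma_i$ we get $A\sum_iZ_i=(n+e\cdot\vartheta)/\eps-\sum_i\gamma_i\cdot f_i$. By~\eqref{eq:L2}, the last sum has expectation $n(1+\sum_k\pi_k\Gamma_{kk})$. Therefore
\begin{equation}\label{eq:I}
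\frac An\,\E\sum_i\frac{(Z_i-1)^2}{Z_i}+\sum_k\pi_k\Gamma_{kk}\le\frac{\E[e\cdot\Delta]}{n\eps}.
\end{equation}
Next, \eqref{eq:L1} can be rewritten as $\eps\gamma_{ik}=\vartheta_kf_{ik}/(AZ_i+f_{ik})$. Summing over $i$ and dividing by $\eps\vartheta_k$ gives
\begin{equation}\label{eq:II}
\beta-\frac{\alpha}{\vartheta_k}=\sum_i\left[\frac{1+\delta_{ik}}{1+\eps\delta_{ik}+\nu_i}-1\right],
\end{equation}
where, using $\pi\cdot\delta_i=0$,
\begin{equation}\label{eq:nu}
\nu_i=(\vartheta-\eps\gamma_i)\cdot\delta_i=\Delta\cdot\delta_i+\eps(\alpha\one-\gamma_i)\cdot\delta_i .
\end{equation}

\smallskip\noindent\emph{Step 2: $nr^2=O(1)$.} Let $\zeta=\max_w|\Delta\cdot\delta_w|$. We have $Z_i-1=\Delta\cdot\delta_i+O(1/n)$, $Z_i\le5$ and $|e\cdot\Delta|\le2h\zeta$. Each word fills at least a tenth of each document. Thus~\eqref{eq:I} gives
\[
c_2\,n\,\E\zeta^2+\sum_k\pi_k\Gamma_{kk}\le O(\E\zeta)+O(1/n).
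\]
It follows that $\E\zeta^2=O(n^{-2})$ and $\sum_k\pi_k\Gamma_{kk}=O(1/n)$. By Markov's inequality, $\zeta=O(1/n)$ with probability at least $1/2$. On this event the right side of~\eqref{eq:II} is $e_k+O(1)=O(1)$, so $\vartheta_k\ge c_2$. Hence $\pi_k\ge c_2$ for large $n$, and $r^2=O(1/n)$.

\smallskip\noindent\emph{Step 3: $\gamma_i=\one/K+O(r)$.} By~\eqref{eq:nu}, the $i$th summand in~\eqref{eq:II} is
\[
(\delta_{ik}-\Delta\cdot\delta_i)(1-\Delta\cdot\delta_i)+O(r^3+r/n).
\]
Since $nr^3=O(r)$, this yields
\begin{equation}\label{eq:III}
\beta-\alpha/\vartheta_k=-n[\Gamma\Delta]_k+n\Delta^T\Gamma\Delta+O(r).
\end{equation}
The right side is $O(1)$, so $\vartheta_k\ge c_2$ almost surely. Multiply~\eqref{eq:III} by $\Delta_k$ and sum over $k$. Using $\sum_k\Delta_k=0$, $\Gamma\succeq0$ and $\Delta_k/\vartheta^\circ_k-\Delta_k/\vartheta_k\ge\Delta_k^2$, we find
\begin{equation}\label{eq:IV}
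\|\Delta\|^2\le\sum_k\Delta_k/\vartheta^\circ_k+O(r\|\Delta\|).
\end{equation}
Taking expectations gives $\E\|\Delta\|^2=O(r^2)$. The expectation of~\eqref{eq:III} then gives $1/\vartheta^\circ_k=K+O(r)$, and~\eqref{eq:IV} gives $\Delta=O(r)$ almost surely.

By~\eqref{eq:L1}, $\gamma_i=\theta_i+O(r)$, so $\gamma_i=\vartheta+O(r)=\one/K+O(r)$. The same estimate holds for $\pi$. Since $\pi\cdot\delta_w=0$, we deduce that
\[
\one\cdot\delta_w=O(r^2),\qquad\nu_i=\Delta\cdot\delta_i+O(r^2/n)=O(r^2).
\]

\smallskip\noindent\emph{Step 4: a finer expansion.} With these bounds, the $i$th summand in~\eqref{eq:II} is
\[
(1-\eps)\delta_{ik}-\eps(1-\eps)\delta_{ik}^2-\nu_i-(\Delta\cdot\delta_i)\delta_{ik}+O(r^3/n+r^4).
\]
Let $\tau=K\vartheta-\one$, so that the left side of~\eqref{eq:II} is $\beta\tau_k-\beta\tau_k^2+O(r^3)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto $\one^\perp$. Applying $\Pi$ removes the terms $\nu_i$ and gives
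\begin{equation}\label{eq:V}
\beta\tau+n\Pi\Gamma\Delta=(1-\eps)\Pi e+\Pi\Big(\beta\tau^2-\eps(1-\eps)\sum_i\delta_i^2\Big)+O(r^3+nr^4).
\end{equation}
Taking expectations shows that $\E\tau=O(r^2)$. As $\E\tau=n\eps(K\pi-\one)$, we get $\pi=\one/K+O(r^2)$.

Eq.~\eqref{eq:V} also gives $\tau=p\Pi e+O(r^2+nr^3)$. We may therefore replace $\tau^2$ by $(p\Pi e)^2$ in~\eqref{eq:V} without changing the error term. Define
\[
Q=\Pi\Big((p\Pi e)^2-\eps p\sum_i\delta_i^2\Big),\qquad G=\frac{n}{K\beta}\,\Pi\Gamma\Pi .
\]
The vector $Q$ is a quadratic function of $\delta$, with bounded coefficients that depend only on the words of the document. The matrix $G$ is positive semidefinite, with $\|G\|=O(nr^2)=O(1)$. Subtracting from~\eqref{eq:V} its expectation, we obtain
\[
(\bI+G)K\Delta=p\Pi e+Q-\E Q+O(r^3+nr^4).
\]
We have $(\bI+G)^{-1}\preceq\bI-G/(1+\|G\|)$ and $(\bI+G)^{-1}Q=Q+O(nr^4)$. Together with $\E e=0$, this gives
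\begin{equation}\label{eq:VI}
K\,\E[e\cdot\Delta]\le p\,\E\|e\|^2-c_2\,\E[e^TGe]+\E[e\cdot Q]+O(r^4+nr^5).
\end{equation}

\smallskip\noindent\emph{Step 5: conclusion.} Write $\delta_w=\sum_{j=\pm1,\pm2}\hat\delta_j\omega^{jw}$ and $r_2^2=\|\hat\delta_2\|^2+\|\hat\delta_{-2}\|^2$. We have $\Gamma=\sum_j\hat\delta_j\hat\delta_j^*$ and, by shift invariance, $\E[ee^T]=\sum_js_j\hat\delta_j\hat\delta_j^*$. The three main terms of~\eqref{eq:VI} are controlled as follows.
\begin{itemize}
\item By~\eqref{eq:crit} and $s_2/s_1<1/2$, we have $p\,\E\|e\|^2\le n\eps(\tr\Gamma-r_2^2/2)$.
\item We have $\E[ee^T]\succeq s_2\Gamma$, where $s_2$ is bounded away from zero as $n$ grows, and $\tr(\Pi\Gamma\Pi)\ge r^2/5-O(r^4)$. Hence $\E[e^TGe]\ge c_2\,n\tr[(\Pi\Gamma\Pi)^2]\ge c_2\,nr^4$.
\item The cubic form $\E[e\cdot Q]$ is shift invariant and has bounded coefficients. Since $\pm1\pm1\pm1\not\equiv0\pmod5$, each of its monomials contains an entry of $\hat\delta_{\pm2}$. It is therefore $O(r^2r_2)$.
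\end{itemize}
On the other hand, \eqref{eq:I} and $\pi=\one/K+O(r^2)$ give $K\,\E[e\cdot\Delta]\ge n\eps\tr\Gamma-O(r^4)$. Comparing with~\eqref{eq:VI},
\[
\tfrac12r_2^2+c_2\,nr^4\le O(r^2r_2+r^4+nr^5).
\]
The term $O(r^2r_2)$ is at most $\frac12r_2^2+O(r^4)$, and $nr^5=O(\sqrt n\,r^4)$. Thus $nr^4=O(\sqrt n\,r^4)$, which forces $r=0$ when $n$ is large.
\end{proof}

\subsection{Exclusion of nearby fixed points}

For $u,v\in\mathbb C^K$, write $\av{u}=\frac1K\sum_ku_k$ and $u*v=uv-\av{uv}\one$.

\begin{lemma}\label{lem:near}
Fix $n$. There is $r_1>0$ such that, whenever $|\lambda-\lambda_*|<r_1$ and $1/M<r_1$, the only fixed point with $\max_i\|x_i\|<r_1$ is $x=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to the word means.} Let $m_w$ be the mean of $x_i$ over the tokens of word $w$, and let $m=\frac15\sum_wm_w$. By~\eqref{eq:x}, the tokens of a document satisfy
\begin{equation}\label{eq:doc}
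\one+x_i\ \propto\ \frac{(\one+u_i)\big(\one+(n'm_{w_i}-x_i)/B\big)}{\one+(Nm-x_i)/C},\qquad u_i=\frac1A\sum_{j\ne i}x_j,
\end{equation}
where the sum is over the document. The coefficients $n'/B$, $1/B$, $N/C$ and $1/C$ are analytic functions of $\iota=1/M$, with values $1,0,1,0$ at $\iota=0$.

Regard $\lambda$, $\iota$ and the $m_w$ as independent real variables. At $\iota=0$ and $m_w=0$, system~\eqref{eq:doc} is $x_i=u_i$, which is nonsingular because $n-1<A$. By the implicit function theorem, \eqref{eq:doc} has a unique small solution for each of the six types of document. This solution is analytic in $\iota$ and the $m_w$, and it vanishes when all the $m_w$ vanish. Small fixed points therefore correspond to solutions of the analytic system
\[
R_j:=\E\sum_i\omega^{-jw_i}(x_i-m_{w_i})=0,\qquad j=0,1,2,
\]
whose dimension does not depend on $M$.

\smallskip\noindent\emph{Step 2: reduction to the first harmonic.} Write
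\[
m_w=m+(z\omega^w+z_2\omega^{2w}+\text{c.c.}),
\]
where $z,z_2\in\mathbb C^K$ have zero sum and c.c.\ denotes the complex conjugate. By shift invariance, the linear parts of $R_0,R_1,R_2$ are $L_0m$, $L_1z$ and $L_2z_2$ for some scalars $L_j$. Solving the linearization of~\eqref{eq:doc} gives
\[
L_j=\frac{n'}{\kappa B}\Big(n+\frac{s_j}{\kappa A-n}\Big)-n\qquad(j=1,2).
\]
In particular, $L_1$ is real for all $(\lambda,\iota)$. At $(\lambda_*,0)$ we have
\[
L_0=-n,\qquad L_1=ps_1-n\eps=0,\qquad L_2=p(s_2-s_1)\ne0 .
\]
Near this point, the equations $R_0=R_2=0$ determine $m$ and $z_2$ as real-analytic functions of $(z,\lambda,\iota)$, both $O(\|z\|^2)$. After substitution, $R_1$ is multiplied by $\omega$ when $z$ is, so it has no quadratic term. Thus, uniformly in $(\lambda,\iota)$,
\begin{equation}\label{eq:red}
R_1=L_1z+\mathcal C(z;\lambda,\iota)+O(\|z\|^4),
\end{equation}
where $\mathcal C$ is a homogeneous cubic in $(z,\bar z)$ with continuous coefficients. We will show that
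\begin{equation}\label{eq:torque}
\im\av{\bar z\,\mathcal C(z;\lambda_*,0)}=\eps p^2\chi\,\av{|z|^2}^2 .
\end{equation}
Since $L_1$ is real and $\chi>0$, Eqs.~\eqref{eq:red} and~\eqref{eq:torque} imply that $\im\av{\bar zR_1}>0$ for all $(z,\lambda,\iota)$ near $(0,\lambda_*,0)$ with $z\ne0$. A small fixed point must then have $z=0$, hence $m_w=0$ and $x=0$. It remains to prove~\eqref{eq:torque}, so from now on $(\lambda,\iota)=(\lambda_*,0)$.

\smallskip\noindent\emph{Step 3: expansion within a document.} Define $y_w$ by $\av{y_w}=0$ and $\one+m_w\propto(\one+y_w)(\one+m)$. Then
\[
m_w=y_w+m+y_w*m-\av{y_wm}m_w .
\]
The last term is $O(\|z\|^4)$. The Fourier coefficients of $y$ therefore satisfy $\hat y_0=O(\|z\|^4)$, $\hat y_1=z+O(\|z\|^3)$ and $\hat y_2=z_2+O(\|z\|^4)$.

Put $y_i=y_{w_i}$, $Y=\sum_iy_i$ and $g_i=x_i-u_i$. System~\eqref{eq:doc} becomes
\[
g_i=y_i+y_i*u_i-\av{y_iu_i}x_i,\qquad u_i=p\sum_jg_j-\eps g_i,\qquad x_i=p\sum_jg_j+(1-\eps)g_i .
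\]
Its solution is $g_i=y_i+g_i^{(2)}+g_i^{(3)}+O(\|y\|^4)$, where
\begin{align*}
g_i^{(2)}&=p\,y_i*Y-\eps\,y_i*y_i,\\
g_i^{(3)}&=p^2\,y_i*(Y*Y)-p\eps\,y_i*\sum_j(y_j*y_j)-p\eps\,y_i*(y_i*Y)+\eps^2\,y_i*(y_i*y_i)\\
&\quad-p^2\av{y_iY}Y-p(1-\eps)\av{y_iY}y_i+p\eps\av{y_i^2}Y+\eps(1-\eps)\av{y_i^2}y_i .
\end{align*}
With $\omega_i=\omega^{w_i}$, we obtain for $j=1,2$
\begin{equation}\label{eq:Rj}
R_j=L_j\hat y_j+\E\sum_i\big(p\bar P_j+(1-\eps)\bar\omega_i^{\,j}\big)\big(g_i^{(2)}+g_i^{(3)}\big)-n\,\hat y_j*m+O(\|z\|^4).
\end{equation}
As $L_1=0$, we may replace $(\hat y_0,\hat y_1,\hat y_2)$ by $(0,z,z_2)$ in this formula. By shift invariance, only monomials of total frequency $j$ modulo $5$ contribute to $R_j$. The term $-n\,z*m$ contributes nothing to~\eqref{eq:torque}, because $\av{\bar z(z*m)}=\av{|z|^2m}$ is real. The other contributions will be expressed through
\[
I_1=\av{|z|^4},\qquad I_2=|\av{z^2}|^2,\qquad I_3=\av{|z|^2}^2,
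\]
using the identity $\av{\bar z\,(a*(b*c))}=\av{\bar zabc}-\av{\bar za}\av{bc}$.

\smallskip\noindent\emph{Step 4: contribution of $g^{(2)}$.} Eq.~\eqref{eq:Rj} gives $R_2=L_2z_2+q_2\,z*z+O(\|z\|^3)$. Up to third order, $g^{(2)}$ contributes $q_1\,\bar z*z_2$ to $R_1$. By~\eqref{eq:moments} and~\eqref{eq:crit}, the two coefficients are
\begin{align*}
q_2&=\E\sum_i\big(p\bar P_2+(1-\eps)\bar\omega_i^2\big)\big(p\omega_iP_1-\eps\omega_i^2\big)=-\ii p^2\chi-p\eps s_2,\\
q_1&=\E\sum_i\big(p\bar P_1+(1-\eps)\bar\omega_i\big)\big(p\bar\omega_iP_2+p\omega_i^2\bar P_1-2\eps\omega_i\big)=2\ii p^2\chi-2p\eps s_1+(1-\eps)L_2 .
\end{align*}
Hence $\im(q_1q_2)=-(1+\eps)p^2\chi L_2$. Substituting $z_2=-(q_2/L_2)\,z*z+O(\|z\|^3)$, we find that $g^{(2)}$ contributes
\begin{equation}\label{eq:c1}
(1+\eps)p^2\chi\,(I_1-I_2)
\end{equation}
to the left side of~\eqref{eq:torque}.

\smallskip\noindent\emph{Step 5: contribution of $g^{(3)}$.} Here we may take $y_i=z\omega_i+\text{c.c.}$ and $Y=zP_1+\text{c.c.}$, and keep the monomials with two factors $z$ and one factor $\bar z$. Each resulting term of $\av{\bar zR_1}$ is a real combination of $I_1,I_2,I_3$, multiplied by the expectation of one of
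\[
n,\quad n^2,\quad|P_1|^2,\quad n|P_1|^2,\quad|P_1|^4,\quad|P_2|^2,\quad P_2\bar P_1^2,\quad\bar P_2P_1^2 .
\]
Only the last two have an imaginary part.

The product $P_2\bar P_1^2$ arises from the weight $p\bar P_1$ and the second, third, sixth and seventh terms of $g_i^{(3)}$. These contribute
\begin{equation}\label{eq:c2}
p^2\chi\,\big[-\eps(I_1-I_2)-\eps(I_1-I_3)-(1-\eps)I_3+\eps I_2\big].
\end{equation}
The product $\bar P_2P_1^2$ arises from the weight $(1-\eps)\bar\omega_i$ and the first and fifth terms. These contribute
\begin{equation}\label{eq:c3}
-(1-\eps)p^2\chi\,\big[(I_1-I_2)-I_3\big].
\end{equation}
In the sum of~\eqref{eq:c1}, \eqref{eq:c2} and~\eqref{eq:c3}, the terms in $I_1$ and $I_2$ cancel and $\eps p^2\chi I_3$ remains. This proves~\eqref{eq:torque}.
\end{proof}

\paragraph{Connections with other works} Steps 1 and 2 are a Lyapunov--Schmidt reduction with symmetry, as presented by \citet{gol88}. It is classical that a cyclic symmetry of order at least five makes the cubic terms of such a reduction commute with all rotations \citep{arn88}, which is why we use five words. The feature specific to CVB0 is that the form~\eqref{eq:torque} is definite for every $K$. It thus also excludes fixed points at which only some of the topics coincide.

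\subsection{Main result}

\begin{theorem}\label{th:main}
For every $K\ge2$ and all $\alpha,\eta>0$, there is a corpus over five words, with documents of equal length, on which CVB0 fails.
\end{theorem}

\begin{proof}
Fix $n$ as in Lemma~\ref{lem:far}. We claim that condition (i) of Theorem~\ref{th:crit} holds for all corpora with $(\lambda,1/M)$ in some neighborhood of $(\lambda_*,0)$. Otherwise there would be a sequence of nonzero fixed points with $\lambda\to\lambda_*$ and $M\to\infty$. By Lemmas~\ref{lem:limit} and~\ref{lem:far}, it would satisfy $\max_i\|x_i\|\to0$, in contradiction with Lemma~\ref{lem:near}.

Choose a rational $\lambda\in(\lambda_*,1)$, close enough to $\lambda_*$ for the claim to apply and for
\[
s_2<n\beta/A<s_1
\]
to hold. Let $M\to\infty$ through integers such that $\lambda M/5$ is an integer. The eigenvalues of the circulant matrix $\bN^T\bN$ on $\one^\perp$ are $Ms_1/5$ and $Ms_2/5$, each with multiplicity two. Moreover,
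\[
\kappa A-n\to\beta,\qquad\frac5M(\kappa B-n')=\frac5M\Big(K\eta+\frac BA-\frac BC\Big)\to\frac nA .
\]
By Lemma~\ref{lem:spec}, for large $M$ the matrix $\bH$ is invertible and has two positive eigenvalues. We also have $C>\max(A,B)$ for large $M$, and Theorem~\ref{th:crit} applies.
\end{proof}

\section{Variants of CVB0}\label{sec:var}

This section records three consequences for the corpora of Theorems~\ref{th:nine} and~\ref{th:main}.

\paragraph{Perturbed hyperparameters} For a given corpus, the assumptions of Theorem~\ref{th:crit} are open conditions on $(\alpha,\eta)$. Indeed, as $\bH$ is invertible, the implicit function theorem excludes new fixed points near $0$, and compactness excludes them elsewhere. The corpus of Theorem~\ref{th:main} thus defeats CVB0 on a whole neighborhood of the prescribed hyperparameters.

\paragraph{Parallel updates} Suppose that all tokens are updated at once, by $x\leftarrow x+\rho_t(F(x)-x)$ with $\rho_t\in(0,1]$ and $\sum_t\rho_t=\infty$. Assume that each matrix $\bI+\rho_t\bH$ is invertible, which excludes finitely many step sizes. Preimages of null sets are then null. Since $n'/B\ge N/C$, we have $\bH\succeq-\kappa\bI$. In our corpora $A>2$, and $B>2$ for large $M$ as well as in Theorem~\ref{th:nine}, so $\kappa<2$. The linearized step therefore satisfies
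\[
q(x+\rho\bH x)-q(x)\ge\rho(2-\kappa)\|\bH x\|^2 .
\]
The rest of the proof of Theorem~\ref{th:crit} is unchanged, and almost every trajectory fails to converge.

\paragraph{Averaging and other solvers} The uniqueness of the fixed point does not depend on the way the iteration is run. If averaging \citep{ish17}, summable step sizes or a root-finding method produces a limit on these corpora, then either this limit does not solve the CVB0 equations, or all its topics are identical.

\section{Conclusions}\label{sec:conc}

We have shown that CVB0 for LDA has no general convergence guarantee. The results are the following.
\begin{itemize}
\item For every $K\ge2$ and $\alpha,\eta>0$, there is a corpus on which CVB0 does not converge from almost any initialization, for any order of the updates, with or without damping (Theorem~\ref{th:main}).
\item On this corpus the only fixed point is the uniform one, and it is unstable. The informative fixed points that would accompany this instability in a gradient system are ruled out by the rotational term~\eqref{eq:torque}.
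\item Nine tokens suffice for $K=2$, $\eta=1$ and an interval of values of $\alpha$ (Theorem~\ref{th:nine}).
\end{itemize}

Two questions remain. Our corpora lie close to the threshold at which the uniform point loses stability, and the proofs give no numerical bound on the amplitude of the oscillation, nor on the size of the corpus in Theorem~\ref{th:main}. It would be useful to know how large the oscillation can be. It would also be useful to find conditions, such as well-separated topics, that explain why CVB0 usually settles on natural text.

\begin{thebibliography}{99}
\small
\bibitem[Arnold(1988)]{arn88} V.~I. Arnold. \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}. Springer, second edition, 1988.

\bibitem[Asuncion et~al.(2009)]{asu09} A.~Asuncion, M.~Welling, P.~Smyth, and Y.~W. Teh. On smoothing and inference for topic models. In \emph{Proc. UAI}, 2009.

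\bibitem[Blei et~al.(2003)]{blei03} D.~M. Blei, A.~Y. Ng, and M.~I. Jordan. Latent Dirichlet allocation. \emph{Journal of Machine Learning Research}, 3, 2003.

\bibitem[Chetaev(1961)]{che61} N.~G. Chetaev. \emph{The Stability of Motion}. Pergamon Press, 1961.

\bibitem[Foulds et~al.(2013)]{fou13} J.~Foulds, L.~Boyles, C.~DuBois, P.~Smyth, and M.~Welling. Stochastic collapsed variational Bayesian inference for latent Dirichlet allocation. In \emph{Proc. KDD}, 2013. arXiv:1305.2452.

\bibitem[Golubitsky et~al.(1988)]{gol88} M.~Golubitsky, I.~Stewart, and D.~G. Schaeffer. \emph{Singularities and Groups in Bifurcation Theory, Volume II}. Springer, 1988.

\bibitem[Ishiguro et~al.(2014)]{ish14} K.~Ishiguro, I.~Sato, and N.~Ueda. Collapsed variational Bayes inference of infinite relational model. arXiv:1409.4757, 2014.

\bibitem[Ishiguro et~al.(2017)]{ish17} K.~Ishiguro, I.~Sato, and N.~Ueda. Averaged collapsed variational Bayes inference. \emph{Journal of Machine Learning Research}, 18, 2017.

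\bibitem[Lee et~al.(2019)]{lee19} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 176, 2019.

\bibitem[Lumbreras et~al.(2020)]{lum20} A.~Lumbreras, L.~Filstroff, and C.~F\'evotte. Bayesian mean-parameterized nonnegative binary matrix factorization. \emph{Data Mining and Knowledge Discovery}, 34, 2020. arXiv:1812.06866.

\bibitem[Ostrowski(1954)]{ost54} A.~M. Ostrowski. On the linear iteration procedures for symmetric matrices. \emph{Rendiconti di Matematica e delle sue Applicazioni}, 14, 1954.

\bibitem[Papanikolaou et~al.(2017)]{pap17} Y.~Papanikolaou, J.~R. Foulds, T.~N. Rubin, and G.~Tsoumakas. Dense distributions from sparse samples: improved Gibbs sampling parameter estimators for LDA. \emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1505.02065.

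\bibitem[Sato and Nakagawa(2012)]{sato12} I.~Sato and H.~Nakagawa. Rethinking collapsed variational Bayes inference for LDA. In \emph{Proc. ICML}, 2012. arXiv:1206.6435.

\bibitem[Teh et~al.(2007)]{teh07} Y.~W. Teh, D.~Newman, and M.~Welling. A collapsed variational Bayesian inference algorithm for latent Dirichlet allocation. In \emph{Advances in Neural Information Processing Systems 19}, 2007.
\end{thebibliography}

\end{document}
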